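# Learning OR/AND Boolean Networks from Arbitrarily Distributed States in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zheng and Kwoh gave an $O(k(N+\log n)n^2)$ time bound for learning an OR/AND Boolean network (BN) with $n$ genes and indegree $k$ from $N$ noiseless, independent, uniformly distributed samples. We lower the exponent of $n$ and remove these three assumptions on the samples. For every $\delta>0$ and every distribution of the states, all $n$ rules can be learned to error $\epsilon$ in time $n^{3/2+\delta}(k/\epsilon)^{O(1)}$, where the degree of the polynomial does not depend on $\delta$. The samples may depend on one another, and the outputs may be flipped at unknown rates bounded away from $1/2$. If no gene is almost determined by the others, the network is identified exactly. In particular, for fixed $k$, one noisy trajectory of length $O(\log n)$ suffices to identify the network in time $O(n^{3/2+\delta})$. With no condition on the distribution, returning the rules in OR/AND form within the same time would refute the Hitting Set conjecture.

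**Keywords:** Boolean networks; gene regulatory networks; boosting; correlation search; time complexity

## 1. Introduction

A gene regulatory network (GRN) describes how the present expression levels of genes determine their next levels. In a Boolean network (BN) [1], each gene is ON or OFF and is updated by a logical rule of a few other genes. Such a network has only $kn$ edges, but there are $n^2$ possible edges among which to find them.

Early algorithms for learning BNs try all sets of $k$ inputs for every gene [2,3]. Maucher *et al.* [4] used pairwise correlations to treat monotonic rules in quadratic time. Zheng and Kwoh [5, Theorem 14] bounded the time of their Discrete Function Learning (DFL) algorithm on OR/AND BNs by $O(k(N+\log n)n^2)$, for noiseless uniform samples. They hypothesized that the bound extends to other distributions. Table 1 lists these and related bounds.

**Table 1.** Time complexities for learning OR/AND BNs.

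| Time complexity | Input states | Output noise | Reference |
|---|---|---|---|
| $O(Nn^{k+1})$, fixed $k$ | arbitrary | no | [2,3] |
| $O(Nn^2)$ | independent genes | yes | [4] |
| $O(k(N+\log n)n^2)$ | uniform | no | [5] |
| $O(Nn^2)$ | arbitrary | no | [6,7], gene by gene |
| $O(n^{3/2+\delta})$, fixed $k$ | uniform | yes | follows from [10,12] |
| $n^{3/2+\delta}(k/\epsilon)^{O(1)}$ | arbitrary | yes | this paper |

In machine learning, elimination [6] and Winnow [7] learn one disjunction under any distribution, but $n$ runs take quadratic time. Elimination is an orthogonal vectors problem. The method of [8] for that problem saves $1/O(\log c)$ in the exponent when $N=c\log n$, and this saving vanishes as $k$ grows.

G. Valiant [9] found a correlated pair among $n$ otherwise uncorrelated vectors in subquadratic time. This is the *light bulb problem*. Karppa *et al.* [10] reached the exponent $2\omega/3$, where $\omega$ is the exponent of matrix multiplication; see also Alman [11]. The recent bound $\omega\le 9/4$ [12,13] makes this $3/2$. For uniform states, an output is uncorrelated with every gene except its parents, so [10, Corollary 2.6] gives the fifth row of Table 1.

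That argument needs almost all correlations to be small. For dependent genes, all $n^2$ correlations can be large, and the largest need not belong to parents. In the related setting of Ising models, Bresler [14] suggested that subquadratic time might still be possible. Peixoto [15] gave a general subquadratic reconstruction method whose analysis rests on a conjecture.

In this paper, we prove that the exponent $2\omega/3$ is attainable for every distribution, with a fixed polynomial dependence on the indegree (Theorem 7). We then obtain exact identification (Theorem 8), including from a single time series. To our knowledge, no exponent bounded away from 2 independently of $k$ was known for either problem. In the special case of uniform states and fixed $k$, our exponent equals the one that follows from [10].

Several ingredients come from earlier work:

- Tensor powers and signed aggregation are from [9]. Cartesian sampling and two-level listing are from [10].
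- Hashing, geometric subsampling and bitwise recovery of an index are standard in sketching [16,17]. Approximate inner product search is studied in [18,19].
- Boosting with a clipped hypothesis follows [20,21].
- The idea that many correlations are easy to find by sampling, and few by fast correlation search, was used for robust estimation by Pensia [22]; see also [23].

Our contribution is a procedure with two step sizes. Small steps, which are cheap to find, create the condition that the search for large steps needs. Their greater number is paid for by their lower cost.

## 2. Background and Theoretical Foundation

We write $+1$ for ON and $-1$ for OFF, and set $\operatorname{sign}(0)=1$. Logarithms are to base 2, except for $\ln$. Each state $\mathbf x\in\{-1,1\}^n$ is given an extra constant coordinate $x_0=1$. The state $\mathbf x^{\oplus j}$ is $\mathbf x$ with gene $j$ flipped. Arithmetic operations, comparisons and random choices have unit cost.

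### 2.1. BNs with Threshold Rules

A BN is a list of rules $f_1,\dots,f_n:\{-1,1\}^n\to\{-1,1\}$. The *parents* of gene $i$ are the genes on which $f_i$ depends. In an *OR/AND BN of indegree $k$*, each rule is an OR or an AND of between one and $k$ literals on distinct genes. A literal is a gene or its negation. This class contains all four classes treated in [5, Section 4].

**Definition 1.** A rule $f$ is a *threshold rule of weight $W$* if $f=\operatorname{sign}(\ell)$ for some $\ell(\mathbf x)=\sum_{j=0}^n w_jx_j$ with $\sum_j|w_j|\le W$ and $|\ell(\mathbf x)|\ge1$ for all $\mathbf x$.

The OR and the AND of literals $z_1,\dots,z_k$ are the signs of $\sum_l z_l+(k-1)$ and $\sum_l z_l-(k-1)$. Hence $W=2k-1$ suffices for OR/AND BNs.

### 2.2. Preliminary Knowledge

**Theorem 1** ([12], [13, Theorem 1.1]). *Over every field, the exponent of matrix multiplication is at most $9/4$.*

From now on, $\omega$ denotes any fixed number in $[9/4,3]$ such that two $z\times z$ rational matrices can be multiplied in $O(z^\omega)$ operations. Theorem 1 is used only to take $\omega$ arbitrarily close to $9/4$. The older value $\omega=2.372$ gives our results with $1.582$ in place of $3/2$.

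By cutting into blocks of side $z\le\min(d_1,d_2,d_3)$, the product of a $d_1\times d_2$ matrix and a $d_2\times d_3$ matrix costs

$$O(d_1d_2d_3\,z^{\omega-3}).\tag{1}$$

**Theorem 2** (Azuma [24]). *If $Z_1,\dots,Z_N$ are martingale differences with $|Z_t|\le c$, then $P(|N^{-1}\sum_tZ_t|>a)\le2\exp(-Na^2/(2c^2))$.*

### 2.3. Problem Definition

**Definition 2.** A *sample* is a sequence of pairs $(\mathbf x^t,\mathbf y^t)$ of states, $t=1,\dots,N$. Given the earlier pairs, $\mathbf x^t$ has a conditional distribution $\mu_t$, which is arbitrary and unknown. Given the earlier pairs and $\mathbf x^t$, the output $y_i^t$ has expectation $b_if_i(\mathbf x^t)$. The numbers $b_i\in[\beta,1]$ are unknown, and $\beta>0$ is known.

Thus output $i$ is flipped with probability $(1-b_i)/2$. Flips of different genes may be dependent. We write $\hat E$ for an average over the sample and put $\bar\mu=N^{-1}\sum_t\mu_t$.

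**Definition 3.** To *learn the BN to error* $\epsilon\in(0,1)$ is to return functions $H_1,\dots,H_n$ with $\bar\mu(H_i\ne f_i)\le\epsilon$ for every $i$.

For independent samples from one distribution, $\bar\mu$ is that distribution. The setting of [5] is the case $\beta=1$ with every $\mu_t$ uniform.

## 3. Methods

### 3.1. The Two-Scale Boosting Algorithm

The Two-Scale Boosting (TSB) algorithm takes $W$, $\beta$, $\epsilon$ and an integer $q\ge4$, which trades samples against time. Let $s$ be the least power of two with $s^9>n$, and put

$$m=s^9,\qquad g=s^3,\qquad M=\left\lceil\frac{8W}{\epsilon\beta}\right\rceil,\qquad \rho=\frac1M,\qquad R=\left\lceil g^{1/(2q)}\right\rceil,\qquad \tau=\frac{\rho}{R}.$$

Then $m=O(n)$, $R\ge2$ and $R^2\le4g^{1/q}=O(n^{1/(3q)})$. We assume $n\ge2$. The sample size is

$$N=\left\lceil C\,M^4\,n^{1/(3q)}\log n\right\rceil,\tag{2}$$

where $C$ is a sufficiently large absolute constant. The notation $\tilde O$ hides a factor polynomial in $q$ and $\log(nM)$.

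For each gene, TSB maintains a linear form $h_i$ and its values on the sample. Let $[z]_b$ be the point of $[-b,b]$ closest to $z$, where $b$ is a guess for $b_i$. Define

$$r_i^t=\tfrac12\left(y_i^t-[h_i(\mathbf x^t)]_b\right),\qquad c_{ij}=\frac1N\sum_{t=1}^N r_i^tx_j^t .$$

We call the vectors $r_i=(r_i^t)_t$ *rows* and the vectors $x_j=(x_j^t)_t$ *columns*. All their entries lie in $[-1,1]$. We add zero columns so that $j$ ranges over $0,\dots,m-1$. The matrix $(c_{ij})$ is never formed.

A *step of size $\theta$ along $j$* replaces $h_i$ by $h_i+\theta\operatorname{sign}(c_{ij})x_j$. Table 2 gives the algorithm. Its two sub-routines, *Weak* and *Strong*, process many rows together. For each row $i$, they return one column $j$ and the exact value of $c_{ij}$.

**Table 2.** The TSB algorithm.

> For each $b=\min(1,\beta+l\rho)$, $l=0,\dots,M$, perform a *run*. Start with every $h_i=0$ and every gene unfinished, and execute the following *phase* $2M^2$ times.
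>
> 1. Make every unfinished gene active.
> 2. Repeat $R^2$ times: call *Weak* on the active rows. If the column returned for $i$ has $|c_{ij}|\ge\tau$, take a step of size $\tau$. Otherwise *park* gene $i$, so that it is no longer active.
> 3. Call *Strong* on the rows parked in this phase. If the column returned for $i$ has $|c_{ij}|\ge\rho/2$, take a step of size $\rho/2$. Otherwise gene $i$ *finishes*.
>
> Return $H_i=\operatorname{sign}(h_i)$ from the run with the smallest $b$ in which gene $i$ finished. If there is no such run, return $H_i=1$.

### 3.2. The Sub-Routines

Put $D=M^{2q}$, $\lambda=\log m$, $\kappa=1024\lambda$ and $\Lambda=\lceil10\ln(mM)\rceil$. Let

$$a_{ij}=c_{ij}^{4q},\qquad A_i=\sum_j a_{ij}.$$

Thus $|c_{ij}|\ge\rho$ exactly when $a_{ij}\ge D^{-2}$. Row $i$ is *light* if $A_i\le2\lambda gD^{-2}$, and *heavy* otherwise.

Both sub-routines use a *probe* of a set $I$ of rows and a set $J$ of columns, with an integer *length* $L$. Draw $L$ independent uniform $q$-tuples of sample indices. For $z\in[-1,1]^N$, let $\phi(z)\in[-1,1]^L$ list the products of the entries of $z$ along these tuples. Define $\phi'$ in the same way from $L$ further independent tuples. Draw independent uniform signs $\sigma_i$ and $\xi_j$, and set

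$$K_{ij}=\frac{\langle\phi(r_i),\phi(x_j)\rangle}{L}\cdot\frac{\langle\phi'(r_i),\phi'(x_j)\rangle}{L},\qquad Z_{l,v}=\sum_{i\in I}\ \sum_{j\in J_{l,v}}\sigma_i\xi_jK_{ij}.\tag{3}$$

Here $1\le l\le\lambda$, $v\in\{0,1\}$, and $J_{l,v}$ consists of the indices in $J$ whose $l$th bit is $v$. The probe returns the index whose $l$th bit, for each $l$, is the $v$ with the larger $|Z_{l,v}|$. Ties are broken arbitrarily.

To *hash* columns into $B$ buckets is to place each column in an independent, uniformly chosen bucket.

**Table 3.** The sub-routines of the TSB algorithm.

> ***Weak.*** For every power of two $\pi\in[1/(6\kappa\lambda m),1]$, repeat the following trial $24\kappa\lambda\Lambda$ times. Put each column into $J$ independently with probability $\pi$, and probe $(\{i\},J)$ with length $32gD$ for every row $i$. Finally, compute $c_{ij}$ for all columns found for row $i$, and return one with the largest $|c_{ij}|$.
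>
> ***Strong.*** Divide the rows into at most $g^2$ groups of size at most $g$. Repeat Stages 1 and 2 together $16\Lambda$ times, and then perform Stage 3.
>
> 1. Hash all columns into $B_1=3\kappa\lambda g^2$ buckets. Probe every group with every bucket, with length $L_1=32gD$. Let $S_I$ be the set of columns found for group $I$.
> 2. For each $I$, hash $S_I$ into $B_2=2\kappa^2\lambda s^4$ buckets. Probe every single row of $I$ with every bucket, with length $L_2=32sD$. The columns found become candidates for that row.
> 3. Estimate $c_{ij}$ for every candidate from $64M^2\Lambda$ random sample indices. For each row, return a candidate with the largest absolute estimate, and compute its $c_{ij}$ exactly.

The probes within one trial, or within one execution of a stage, share their tuples and signs. Otherwise, all random choices are fresh.

### 3.3. Correctness Analysis

The proofs of the theorems in this section and the next are in the Appendix.

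**Theorem 3.** *Let $J$ be a random subset of a fixed set $S$ of columns, containing each independently with probability $\pi$. Suppose that $i\in I$ and $j\in S$ satisfy*

$$a_{ij}\ge\frac{1024}{L^2}\qquad\text{and}\qquad a_{ij}\ge\kappa\pi\sum_{i'\in I}\left(A_{i'}+\frac{|S|}{L^2}\right).\tag{4}$$

*Conditional on $j\in J$, the probe of $(I,J)$ with length $L$ returns $j$ with probability at least $1/4$.*

**Theorem 4.** *Weak takes time $\tilde O(g^{2+\omega}D^2+mN)$. For each heavy row $i$, it returns a column with $|c_{ij}|\ge\tau$, except with probability at most $e^{-\Lambda}$.*

**Theorem 5.** *Strong takes time $\tilde O(g^{2\omega}D^2+mN)$. Suppose that all its input rows are light. For each row with $\max_j|c_{ij}|\ge\rho$, it returns a column with $|c_{ij}|\ge\rho/2$, except with probability at most $2e^{-\Lambda}$.*

A row that *Weak* cannot improve is therefore light, which is what *Strong* requires. The leading term in the cost of *Weak* is smaller by a factor $g^{\omega-2}\ge g^{1/4}$, and this pays for its $R^2$ calls per phase.

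**Theorem 6.** *If all rules are threshold rules of weight $W$, then TSB learns the BN to error $\epsilon$ with probability at least $1-1/n$.*

## 4. The Time Complexity for Learning OR/AND BNs

### 4.1. Arbitrary Distributions

The following is our main theorem.

**Theorem 7.** *Let $q\ge4$ and $M=\lceil8W/(\epsilon\beta)\rceil$. For every BN of threshold rules of weight $W$, and every sampling process in Definition 2, TSB learns the BN to error $\epsilon$ with probability at least $1-1/n$. It uses $O(M^4n^{1/(3q)}\log n)$ pairs and time*

$$\tilde O\left(n^{2\omega/3}M^{4q+3}\right).$$

*In particular, with $q=4$, an OR/AND BN of indegree $k$ is learned in time*

$$\tilde O\left(n^{3/2+\delta}\left(\frac{k}{\epsilon\beta}\right)^{19}\right)\qquad\text{for every fixed }\delta>0.$$

Exact identification needs some condition, since two genes that are always equal cannot be told apart.

**Definition 4.** Let $0<\gamma\le1/2$. The states are *$\gamma$-unpredictable* if, for every history and all $t$, $\mathbf x$ and $j\ge1$,

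$$\mu_t(\mathbf x)\ge\gamma\left(\mu_t(\mathbf x)+\mu_t(\mathbf x^{\oplus j})\right).$$

In words, each gene takes either value with probability at least $\gamma$, given all the other genes. The uniform distribution has $\gamma=1/2$. Any distribution becomes $\gamma$-unpredictable after independent flips at rate $\gamma$, so the condition allows every pair of genes to be strongly correlated.

Let $\alpha>0$ be a lower bound on $\mu_t\big(f_i(\mathbf x)\ne f_i(\mathbf x^{\oplus j})\big)$ over all histories, all $t$ and $i$, and all parents $j$ of $i$. For indegree $k$, we can always take $\alpha=\gamma^{k-1}$. Indeed, some assignment of the other parents makes $j$ decisive, and that assignment has at least this probability.

**Theorem 8.** *Suppose in addition that the states are $\gamma$-unpredictable, and take $\epsilon=\alpha\gamma/4$. Within the bounds of Theorem 7, and with probability at least $1-1/n$, one can find the parents of every gene and decide whether each activates or represses it. For an OR/AND BN, one can recover every rule exactly.*

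### 4.2. The Complexity Analysis for Bounded Indegree

For $0<\delta\le1$, choose $q=\max\{4,\lceil\delta\log n/(4\log M)\rceil\}$. Then $n^{1/(3q)}\le M^{4/(3\delta)}$ and $M^{4q+3}\le n^\delta M^{19}$, which gives the following.

**Corollary 1.** *Theorems 7 and 8 hold with $O(M^{4+4/(3\delta)}\log n)$ pairs and time $\tilde O(n^{2\omega/3+\delta}M^{19})$. For fixed $k,\beta,\gamma,\delta$, an OR/AND BN is therefore identified exactly from $O(\log n)$ pairs with $\gamma$-unpredictable states, in time $O(n^{3/2+\delta})$.*

The case $\beta=1$, $\gamma=1/2$ is the problem of [5, Theorem 14 and Corollaries 3–5].

Next, consider a time series $\mathbf v(0),\mathbf v(1),\dots$ with any fixed initial state. At each step, the BN is applied and then each gene $i$ is flipped independently, with an unknown probability $\eta_i\in[\eta,\frac12-\eta]$. Use the pairs $(\mathbf v(2t-1),\mathbf v(2t))$. Given the earlier pairs, $\mathbf v(2t-1)$ is a fixed state with independent flips. Thus Definitions 2 and 4 hold with $\beta=2\eta$ and $\gamma=\eta$.

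**Corollary 2.** *For fixed $k$ and $\eta,\delta>0$, an OR/AND BN of indegree $k$ is identified exactly, with probability at least $1-1/n$, from one such trajectory of length $O(\log n)$, in time $O(n^{3/2+\delta})$. No stationarity or mixing assumption is needed.*

### 4.3. The Complexity Analysis for Unbounded Indegree

Theorem 7 allows $k$ to grow with $n$. For fixed $\epsilon$ and $\beta$, the time is $O(n^{3/2+\delta})$ whenever $k=n^{o(1)}$, and it is $O(n^{1.99})$ whenever $k\le n^{1/39}$.

For exact identification, the dependence on $k$ enters also through $\alpha$. Uniform states give $\alpha=2^{1-k}$, but other distributions can be more informative. Suppose that the genes are independently ON with probability $1/k$, where $k\ge2$, and that the rules are ORs without negations. Then we may take $\gamma=1/k$ and $\alpha=1/e$. For fixed $\beta$, Theorem 8 identifies the network in time $n^{3/2+\delta}k^{O(1)}$.

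### 4.4. The Form of the Learned Rules

Theorem 7 returns threshold rules even when the true rules are ORs and ANDs. The next theorem gives evidence that this cannot be avoided.

In the Hitting Set problem, we are given subsets $S_1,\dots,S_u$ and $S'_1,\dots,S'_u$ of $\{1,\dots,d\}$. We must decide whether some $S_i$ meets every $S'_j$. The Hitting Set conjecture [25], for randomized algorithms, excludes time $u^{2-\delta}d^{O(1)}$ for every $\delta>0$.

**Theorem 9.** *Let $0<\delta\le1$. Suppose that an algorithm learns every AND BN of indegree two to error $\epsilon$, from independent noiseless samples of any distribution, with probability at least $2/3$ and in time $n^{2-\delta}\epsilon^{-O(1)}$. If it returns an OR/AND BN, of any indegree, then Hitting Set has a randomized algorithm with time $u^{2-\delta}d^{O(1)}$.*

## 5. Discussion

### 5.1. The DFL Algorithm on Dependent Genes

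The hypothesis in [5] about other distributions fails for DFL itself. Fix $k\ge2$, let $x_1,\dots,x_k$ be uniform, and let every rule be their OR. Let $z$ be this OR, flipped with a small probability $\gamma$. Let each remaining gene be a copy of $z$, flipped independently with probability $\gamma$.

As $\gamma\to0$, the mutual information between a copy and the output tends to the entropy of the output. That of a parent stays strictly smaller. With enough samples, DFL therefore ranks all copies ahead of all parents. No set of at most $k$ genes containing a copy determines the output, since it misses a parent and all states are possible. DFL backtracks through at least $\binom{n-k}{k}$ sets for each gene.

This distribution is $\gamma$-unpredictable, so Corollary 1 applies to it.

### 5.2. Limitations

Our results are asymptotic, and we report no experiments. Fast matrix multiplication and the power of $M$ make TSB impractical as it stands. The input states must be observed correctly, and rules such as exclusive OR are not covered.

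The analysis of one gene uses no assumption about the outputs of the others. Hence the method also solves the light bulb problem, where one output is a noisy copy of a uniform input and the rest are pure noise. A smaller exponent with this guarantee would improve the bound of [10,11] for that problem.

## 6. Conclusions

OR/AND BNs can be learned in time $n^{3/2+\delta}(k/\epsilon)^{O(1)}$ from noisy and dependent samples of any distribution. If each gene keeps some randomness given the others, the rules can be recovered exactly, even from one short trajectory. Whether almost linear time is possible remains open.

## Appendix: Proofs of the Theorems

**Proof of Theorem 3.** Each factor of $K_{i'j'}$ in (3) is an average of $L$ independent variables in $[-1,1]$ with mean $c_{i'j'}^q$. The two factors are independent. Hence

$$E K_{i'j'}^2\le\left(c_{i'j'}^{2q}+1/L\right)^2\le2a_{i'j'}+2L^{-2}.\tag{5}$$

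Write $a=a_{ij}$. The first condition in (4) gives $c_{ij}^{2q}\ge32/L$. By Chebyshev's inequality, each factor of $K_{ij}$ has absolute value at least $|c_{ij}|^q/2$, except with probability at most $1/8$. So $|K_{ij}|\ge\sqrt a/4$ with probability at least $3/4$.

Let $V=\sum_{i'\in I}\sigma_{i'}K_{i'j}$. Whatever the tuples and the other signs are, at least one value of $\sigma_i$ gives $|V|\ge|K_{ij}|$. Therefore

$$P\left(|V|\ge\sqrt a/4\right)\ge3/8.$$

Let $Z'_{l,v}$ be $Z_{l,v}$ with column $j$ omitted. Every other column of $J$ occurs in exactly $\lambda$ of these sums. The random signs cancel cross terms in expectation. By (4) and (5), conditional on $j\in J$,

$$E\sum_{l,v}(Z'_{l,v})^2\le2\lambda\pi\sum_{i'\in I}\left(A_{i'}+|S|L^{-2}\right)\le a/512 .$$

By Markov's inequality, all $|Z'_{l,v}|$ are below $\sqrt a/8$, except with probability at most $1/8$.

Both events hold with probability at least $1/4$. In that case, for each $l$, the sum containing $j$ exceeds $\sqrt a/8$ in absolute value and the other sum does not. Every bit of $j$ is then read correctly. □

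**Computing probes.** The next two proofs use the identity $Z_{l,v}=L^{-2}\langle P_I,Q_{J,l,v}\rangle$, with the entrywise inner product of the $L\times L$ matrices

$$P_I=\sum_{i\in I}\sigma_i\,\phi(r_i)\phi'(r_i)^{\mathsf T},\qquad Q_{J,l,v}=\sum_{j\in J_{l,v}}\xi_j\,\phi(x_j)\phi'(x_j)^{\mathsf T}.$$

Computing $\phi$ and $\phi'$ costs $O(qL)$ per vector. A sum of $p$ outer products is the product of an $L\times p$ matrix and a $p\times L$ matrix. By (1) and padding, for any block size $z\le L$, it costs

$$O\left((p+z)L^2z^{\omega-3}\right).\tag{6}$$

**Proof of Theorem 4.** Fix a heavy row $i$, and sort its values $a_{ij}$ as $a_{(1)}\ge\dots\ge a_{(m)}$. Choose $p$ to maximize $p\,a_{(p)}$. Then

$$A_i\le p\,a_{(p)}\sum_{l=1}^m\frac1l\le2\lambda\,p\,a_{(p)}.$$

Since the row is heavy, $p\,a_{(p)}>gD^{-2}$. With $L=32gD$ and $p\le m=g^3$, it follows that

$$a_{(p)}\ge g^{-2}D^{-2}=1024L^{-2}\ge\tau^{4q},\qquad A_i+mL^{-2}\le3\lambda\,p\,a_{(p)}.$$

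One of the rates used satisfies $1/(6\kappa\lambda p)<\pi\le1/(3\kappa\lambda p)$. At this rate, each of the top $p$ columns satisfies (4) and has $|c_{ij}|\ge\tau$. By Theorem 3, each is returned with probability at least $\pi/4$. These events are disjoint, so a trial succeeds with probability at least $p\pi/4\ge1/(24\kappa\lambda)$. All trials at this rate fail with probability at most $e^{-\Lambda}$.

There are $\tilde O(1)$ trials. In each, the vectors $\phi$ and $\phi'$ cost $\tilde O(g^4D)$. The $2\lambda$ matrices $Q$ cost $\tilde O(g^{2+\omega}D^2)$, by (6) with $z=g$.

For a single row, the value needed is $\phi(r_i)^{\mathsf T}Q\,\phi'(r_i)$. Stack the vectors $\phi(r_i)^{\mathsf T}$ into an $m\times L$ matrix, padded with zeros, and multiply it by $Q$. By (1) with $z=g$, this costs $O(g^{2+\omega}D^2)$. The remaining inner products cost $O(mL)$. Finally, the exact correlations cost $\tilde O(mN)$. □

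**Proof of Theorem 5.** Fix a row $i$ in a group $I$, and a column $j$ with $a_{ij}\ge D^{-2}$. The first condition in (4) holds for both $L_1$ and $L_2$.

In Stage 1, each bucket is a random set with $\pi=1/B_1$. All rows are light, so

$$\frac{\kappa}{B_1}\sum_{i'\in I}\left(A_{i'}+mL_1^{-2}\right)\le\frac{\kappa}{B_1}\cdot g\cdot3\lambda gD^{-2}=D^{-2}.$$

Applying Theorem 3 to the bucket containing $j$ gives $P(j\in S_I)\ge1/4$.

Condition on a set $S_I$ that contains $j$. Since $|S_I|\le B_1=3\kappa\lambda s^6$, both $A_i$ and $|S_I|L_2^{-2}$ are at most $\kappa\lambda s^4D^{-2}$. Hence

$$\frac{\kappa}{B_2}\left(A_i+|S_I|L_2^{-2}\right)\le D^{-2}.$$

By Theorem 3, Stage 2 makes $j$ a candidate for $i$ with probability at least $1/4$. All $16\Lambda$ repetitions miss $j$ with probability at most $(15/16)^{16\Lambda}\le e^{-\Lambda}$.

By Theorem 2, an estimate in Stage 3 errs by more than $\rho/4$ with probability at most $2e^{-2\Lambda}$. Row $i$ has at most $m$ distinct candidates, and $2me^{-2\Lambda}\le e^{-\Lambda}$. If $j$ is a candidate and no estimate errs, the returned column has absolute correlation at least $\rho/2$.

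It remains to bound the time. Recall that $g^{2\omega}=s^{6\omega}$.

*Stage 1.* There are $\tilde O(g^2)$ matrices $P$ and $Q$, with $\tilde O(g^3)$ outer products in total. By (6) with $z=g$, they cost $\tilde O(g^{2+\omega}D^2)$. All their inner products form one matrix product with dimensions $g^2$, $L_1^2$ and $2\lambda B_1$. By (1) with $z=g^2$, this costs $\tilde O(g^{2\omega}D^2)$.

*Stage 2.* Consider one group. Its matrices $P$ cost $\tilde O(s^5D^2)$. There are $\tilde O(s^4)$ matrices $Q$, with $\tilde O(s^6)$ outer products in total. By (6) with $z=s$, they cost $\tilde O(s^{5+\omega}D^2)$, including the computation of $\phi$ and $\phi'$. The inner products form a matrix product with dimensions $s^3$, $L_2^2$ and $2\lambda B_2$. By (1) with $z=s^2$, this costs $\tilde O(s^{3+2\omega}D^2)$. Over at most $s^6$ groups, the total is

$$\tilde O\left((s^{11+\omega}+s^{9+2\omega})D^2\right).$$

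*Stage 3.* Each of at most $s^9$ rows has $\tilde O(s^4)$ candidates. The cost is $\tilde O(s^{13}M^2+mN)$.

Since $\omega\ge9/4$, each of $11+\omega$, $9+2\omega$ and $13$ is at most $6\omega$. □

**Proof of Theorem 6.** We first define three events, each of probability at least $1-1/(3n)$.

*The searches succeed.* Until the first failure of a guarantee in Theorem 4 or 5, every parked row is light, so Theorem 5 applies. There are at most $2M$ runs, $2M^2$ phases per run, $m$ calls per phase and $m$ rows per call. The probability of any failure is at most $8M^3m^2e^{-\Lambda}\le1/(3n)$.

*The noise has small correlations.* Put $\zeta_i^t=y_i^t-b_if_i(\mathbf x^t)$. The variables $\zeta_i^tx_j^t$ are martingale differences bounded by 2. By (2), $N\tau^2$ is at least a large constant times $\log n$. Theorem 2 and a union bound give, with the required probability,

$$|\hat E[\zeta_ix_j]|\le\tau/4\qquad(1\le i\le n,\ 0\le j\le n).\tag{7}$$

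*Sample averages are accurate.* In one run, a gene takes at most $T=2M^2(R^2+1)$ steps. Every possible output therefore lies in a class $\mathcal H$ of at most $(4n+5)^T$ functions, fixed before the sample is drawn. For $j\ge1$, write

$$\Delta_jH(\mathbf x)=\tfrac12\,x_j\left(H(\mathbf x)-H(\mathbf x^{\oplus j})\right).$$

If $f_i$ is an OR or an AND, let $f_i'$ have the same literals and the other connective. Otherwise, let $f_i'=f_i$. Let $\mathcal G$ consist of all functions $\mathbf 1[H\ne f_i]$, $\Delta_jH$ and $\mathbf 1[f_i\ne f_i']$, where $H\in\mathcal H$. The last two kinds are needed for Theorem 8.

We have $\log|\mathcal G|=O(M^2R^2\log n)$ and $\epsilon\ge1/M$. Apply Theorem 2 to $G(\mathbf x^t)-E_{\mu_t}G$. By (2) and a union bound, with the required probability,

$$|\hat EG-E_{\bar\mu}G|\le\epsilon/2\qquad(G\in\mathcal G).\tag{8}$$

Assume that all three events hold, and fix a gene $i$.

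*Claim 1: gene $i$ finishes in every run with $b\ge b_i$.* Let

$$U(z)=\int_0^z[v]_b\,dv,\qquad \Phi(h)=\hat E\left[U(h)-y_ih\right].$$

The derivative of $U$ is 1-Lipschitz. A step of size $\theta$ is taken only when $|c_{ij}|\ge\theta$, so it changes $\Phi$ by at most

$$-2\theta|c_{ij}|+\theta^2/2\le-\tfrac32\theta^2 .$$

Let $\Sigma$ be the sum of the squared step sizes so far. Since $\Phi(0)=0$, we get $\Phi(h_i)\le-\frac32\Sigma$.

In the other direction, $U(z)\ge b|z|-b^2/2$, and hence $U(h_i)-b_if_ih_i\ge-1/2$. Every step has size at least $\tau$, so the absolute values of the coefficients of $h_i$ sum to at most $\Sigma/\tau$. By (7),

$$\Phi(h_i)=\hat E[U(h_i)-b_if_ih_i]-\hat E[\zeta_ih_i]\ge-\tfrac12-\tfrac14\Sigma.$$

Thus $\Sigma\le2/5$.

A phase in which $i$ does not finish contains either $R^2$ steps of size $\tau$ or a step of size $\rho/2$. It adds at least $\rho^2/4$ to $\Sigma$. If all $2M^2$ phases were of this kind, we would have $\Sigma\ge1/2$. This proves Claim 1.

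*Claim 2: if gene $i$ finishes in a run with $b\le b_i+\rho$, then $\operatorname{sign}(h_i)$ differs from $f_i$ on at most an $\epsilon/2$ fraction of the sample.* When the gene finishes, Theorem 5 gives $|c_{ij}|<\rho$ for every $j$. Let $\ell$ be the linear form of $f_i$ in Definition 1. On the sample,

$$bf_i-[h_i]_b=2r_i-\zeta_i+(b-b_i)f_i.\tag{9}$$

The left side is zero or has the sign of $\ell$. Its absolute value is at least $b\ge\beta$ wherever $\operatorname{sign}(h_i)\ne f_i$. Multiply (9) by $\ell$ and average. Using $1\le f_i\ell\le W$ and (7), we obtain

$$\beta\,\hat E\,\mathbf 1[\operatorname{sign}(h_i)\ne f_i]\le2\rho W+\tfrac14\tau W+\rho W\le4\rho W\le\epsilon\beta/2 .$$

This proves Claim 2.

Some guess $b$ lies in $[b_i,b_i+\rho]$. By Claim 1, the run selected for gene $i$ has $b\le b_i+\rho$. By Claim 2,

$$\hat E\,\mathbf 1[H_i\ne f_i]\le\epsilon/2.\tag{10}$$

Together with (8), this gives $\bar\mu(H_i\ne f_i)\le\epsilon$. □

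**Proof of Theorem 7.** Correctness is Theorem 6, and the sample size is (2). A step updates one row in time $O(N)$. By Theorems 4 and 5, a phase costs

$$\tilde O\left(R^2g^{2+\omega}D^2+g^{2\omega}D^2+R^2mN\right).$$

Since $q\ge4$ and $\omega\ge9/4$, we have $R^2\le4g^{1/4}\le4g^{\omega-2}$. Also $R^2mN=\tilde O(n^{7/6}M^4)$. A phase therefore costs $\tilde O(n^{2\omega/3}M^{4q})$, and there are $O(M^3)$ phases in all.

The last statement follows from $W=2k-1$ and Theorem 1. □

**Proof of Theorem 8.** We work on the three events in the proof of Theorem 6. Fix $i$, and let $\mathcal E=\{\mathbf x:H_i(\mathbf x)\ne f_i(\mathbf x)\}$. Then

$$|\Delta_jH_i(\mathbf x)-\Delta_jf_i(\mathbf x)|\le\mathbf 1[\mathbf x\in\mathcal E]+\mathbf 1[\mathbf x^{\oplus j}\in\mathcal E].$$

The inequality in Definition 4 also holds for $\bar\mu$. So the right side has $\bar\mu$-expectation at most $\bar\mu(\mathcal E)/\gamma\le\epsilon/\gamma$. By (8),

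$$\left|\hat E\Delta_jH_i-E_{\bar\mu}\Delta_jf_i\right|\le\epsilon/\gamma+\epsilon/2<\alpha/2 .$$

If $j$ is not a parent, then $\Delta_jf_i=0$. If $j$ is a parent, every nonzero value of $\Delta_jf_i$ equals $\operatorname{sign}(w_j)$, and $|E_{\bar\mu}\Delta_jf_i|\ge\alpha$. Hence the parents are exactly the genes with $|\hat E\Delta_jH_i|>\alpha/2$. The sign of this average distinguishes activation from repression.

Only the at most $T$ genes occurring in $h_i$ need to be tested. Each test costs $O(N)$, using the stored values $h_i(\mathbf x^t)$. The total is $O(nTN)=\tilde O(n^{7/6}M^6)$.

For an OR/AND rule, we now know the literals. If there is only one, we know the rule. Otherwise, we must choose between $f_i$ and $f_i'$. Fix a parent $j$. With $\bar\mu$-probability at least $\alpha\gamma=4\epsilon$, gene $j$ is decisive and its literal has the value opposite to all the other literals. On these states, the OR and the AND differ.

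By (8) and (10), $H_i$ differs from $f_i'$ on at least a $3\epsilon$ fraction of the sample, and from $f_i$ on at most an $\epsilon/2$ fraction. We return the rule closer to $H_i$. This also costs $O(nTN)$ in total. □

**Proof of Theorem 9.** Take $n=2u$ genes, $X_1,\dots,X_u$ and $X_1',\dots,X_u'$. Form a table of $d+4$ input-output pairs.

- In pair $t\le d$, gene $X_i$ is ON exactly when $t\in S_i$, and gene $X_j'$ is ON exactly when $t\notin S_j'$. Outputs $i$ and $u+i$ are ON exactly when $t\in S_i$.
- There are four further pairs, one for each choice of truth values $(v,v')$. All $X_i$ equal $v$, all $X_j'$ equal $v'$, and all outputs equal $v\wedge v'$.

If $S_i\cap S_j'=\emptyset$, then $X_i\wedge X_j'$ agrees with output $i$ on the whole table.

Conversely, suppose that an OR or an AND of literals agrees with output $i$ on the whole table. An OR cannot be true on exactly one of the last four pairs, so the rule is an AND. It has no negated literal, since it is true when all genes are ON. It contains some $X_j'$, since it depends on $v'$. That gene must be ON in every pair $t\in S_i$, so $S_i\cap S_j'=\emptyset$.

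Hence an OR/AND BN fits the table exactly when the answer to Hitting Set is no. In that case, an AND BN of indegree two fits it.

Run the learner on uniformly drawn pairs of the table, with $\epsilon=1/(d+5)$, and stop it at its time bound. Answer no exactly when it returns an OR/AND BN that fits every pair. If the true answer is yes, this never happens. If the true answer is no, it happens with probability at least $2/3$, because an error below $1/(d+4)$ leaves no pair wrong.

Building the table costs $O(ud)$. The length of the output is bounded by the running time, so checking it costs $u^{2-\delta}d^{O(1)}$. □
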